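\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amsthm,amsfonts,enumitem,xspace,framed}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{conjecture}[theorem]{Conjecture}
\newtheorem{example}[theorem]{Example}

\newcommand{\mpc}{\textsf{MPC}\xspace}
\newcommand{\local}{\textsf{LOCAL}\xspace}
\newcommand{\lcl}{\textsf{LCL}\xspace}
\newcommand{\lcls}{\textsf{LCL}s\xspace}
\newcommand{\vs}{1 vs.\ 2 cycles\xspace}
\newcommand{\up}{\textsf{up}\xspace}
\newcommand{\off}{\textsf{off}\xspace}
\newcommand{\idle}{\textsf{idle}\xspace}
\newcommand{\commit}{\textsf{commit}\xspace}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\poly}{poly}

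\newcommand{\falgo}[2]{\begin{framed}\noindent #1\par\vspace{-1.5mm}
\noindent\hrulefill\begin{enumerate}[leftmargin=*]#2\end{enumerate}
\vspace{-2.5mm}\end{framed}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\LARGE\bf Conditionally Tight Bounds for Massively Parallel\\[1mm] Optimization on Bounded-Degree Forests}

\vspace{8mm}
\begin{minipage}{13.3cm}
\begin{center}{\bf Abstract}\end{center}

Balliu, Latypov, Maus, Olivetti and Uitto [SODA'23] solve every Locally Checkable Labeling problem (\lcl) on forests of diameter $D$ in $O(\log D)$ rounds of low-space Massively Parallel Computation (\mpc). The same bound is known for weighted \lcls, where one minimizes a sum of local costs. It is conditionally tight for some problems. We ask how many rounds each individual optimization problem needs, and which answers can occur.

\medskip
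Consider a weighted \lcl that is solvable on all forests of a given bounded degree. Its \emph{range} $\rho(n)$ is the largest distance, in an $n$-node forest, at which deleting one edge can change the marginal cost of another. We compute the optimal value in $O(\log\rho(n)+\log\log n)$ randomized rounds with linear global memory, and in $O(1)$ rounds if the range is bounded. Under the \vs conjecture (for polynomial global memory and all large input sizes), every algorithm needs $\Omega(\log\rho(n^{\varepsilon}))$ rounds for a constant $\varepsilon>0$, and no such value has complexity between $\omega(1)$ and $o(\log\log n)$.

\medskip
Higher up, the exponents are dense. For every rational $\alpha\in(0,1]$ we give a weighted \lcl that can be solved optimally in $O(\log^\alpha n)$ deterministic rounds with linear memory and, under the conjecture, no faster. On trees its \local complexity is $2^{\Theta(\log^\alpha n)}$, unconditionally. For $\alpha<1$ this lies inside the gap that Chang and Pettie proved for \lcls without costs.
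\end{minipage}
\end{center}

\thispagestyle{empty}
\newpage
\tableofcontents
\newpage

\section{Introduction}

Many optimization problems become easy on trees, because one dynamic program solves them all. Sequentially this settles their complexity, since the program runs in linear time. In parallel, a generic algorithm may be far from the best one for a given problem.

We study this issue in the Massively Parallel Computation (\mpc) model~\cite{KSV10}. The input graph has $n$ nodes and is spread over machines that work in synchronous rounds. Local computation is free. In the \emph{low-space} regime, a machine can store, send and receive $O(n^\delta)$ words per round, for a constant $\delta<1$. The \emph{global memory} is the total over all machines. Lower bounds in this regime are conditional~\cite{RVW18}, and the usual assumption is the \vs conjecture (Conjecture~\ref{conj}).

Balliu, Latypov, Maus, Olivetti and Uitto~\cite{BLM23} showed how to root a forest, and how to solve any Locally Checkable Labeling problem (\lcl) on it, in $O(\log D)$ deterministic rounds with linear global memory. Here $D$ is the largest diameter of a component. Gupta et al.~\cite{GLM23} extended this to dynamic programming. Their result covers \emph{weighted \lcls}, in which every local configuration has a cost and the total cost is to be minimized. Maximum matching and minimum dominating set on bounded-degree forests are examples.

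The solver of~\cite{BLM23} is optimal in the sense that \emph{some} \lcl conditionally needs $\Omega(\log D)$ rounds. Yet there are optima that can be computed much faster. Rooting itself is the problem of minimizing the number of nodes without a parent, and its optimal value is the number of nodes minus the number of edges. So what decides the complexity of computing a given optimum? We show that one combinatorial parameter does.

\begin{framed}
\noindent\textbf{The Complexity of an Optimum.}
Fix a weighted \lcl that is solvable on all forests of a given bounded degree. Under the \vs conjecture, and up to a polynomial change in $n$, the number of low-space \mpc rounds needed to compute its optimal value with polynomial global memory is the logarithm of the largest distance at which two edges interact.
\end{framed}

\paragraph{Which Complexities Occur?}
Experience with \lcls suggests a short list. In the \local model, a solvable \lcl on bounded-degree trees takes either $O(\log n)$ or $n^{\Omega(1)}$ rounds~\cite{CP19}. Accordingly, the known \mpc bounds on forests jump from $O(\log\log n)$ to $O(\log n)$~\cite{BBF22}. A weighted \lcl also has a finite description, so one might expect the same jump. There is none.

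\begin{framed}
\noindent\textbf{Intermediate Complexities.}
For every rational $\alpha\in(0,1]$, some weighted \lcl on bounded-degree forests can be solved optimally in $O(\log^\alpha n)$ deterministic low-space \mpc rounds with $O(n)$ global memory. Under the \vs conjecture, it requires $\Omega(\log^\alpha n)$ rounds.
\end{framed}

\subsection{Our Contributions}

Let $\Pi$ be a weighted \lcl (Definition~\ref{def:wlcl}). In particular, degrees are bounded and the costs come from a fixed finite table. We call $\Pi$ \emph{solvable} if the minimum cost $\opt(F)$ is finite for every input forest $F$. For distinct edges $e,e'$ of $F$, let
\[
I_F(e,e')=\opt(F)-\opt(F-e)-\opt(F-e')+\opt(F-e-e').
\]
The two edges \emph{interact} if $I_F(e,e')\ne0$. Since $\opt$ is a sum over components, interacting edges lie in the same component.

\begin{definition}[Range]
The \emph{range} $\rho(n)$ of $\Pi$ is the least integer $r\ge2$ such that, in every forest with at most $n$ nodes, any two interacting edges are at distance at most $r$.
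\end{definition}

\begin{theorem}[Upper bound]\label{thm:upper}
Let $\Pi$ be a solvable weighted \lcl with range $\rho$. For an $n$-node forest $F$, the value $\opt(F)$ can be computed in low-space \mpc
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item with high probability in $O(\log\rho(n)+\log\log n)$ rounds with $O(n)$ global memory;
\item deterministically in $O(\log\rho(n))$ rounds with $\poly(n)$ global memory;
\item deterministically in $O(1)$ rounds with $O(n)$ global memory, if $\rho$ is bounded.
\end{enumerate}
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
Assume Conjecture~\ref{conj}, and let $\Pi$ be a solvable weighted \lcl with range $\rho$. For every $\delta<1$ there is an $\varepsilon>0$ such that any \mpc algorithm with $O(n^\delta)$ local and $\poly(n)$ global memory that computes $\opt$ on forests with probability at least $2/3$ needs $\Omega(\log\rho(n^\varepsilon))$ rounds.
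\end{theorem}

The lower bound does not assume component stability. The two theorems combine as follows.

\begin{corollary}[Classification]\label{cor:class}
Assume Conjecture~\ref{conj}, and let $\Pi$ be a solvable weighted \lcl with range $\rho$. The following holds for randomized low-space \mpc algorithms on forests, whether the global memory is $O(n)$ or $\poly(n)$.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item If $\rho$ is bounded, $\opt$ can be computed in $O(1)$ rounds. Otherwise, it cannot be computed in $o(\log\log n)$ rounds.
\item Let $\tau(n)=\Omega(\log\log n)$ be nondecreasing with $\tau(n^2)=O(\tau(n))$. Then $\opt$ can be computed in $O(\tau(n))$ rounds if and only if $\log\rho(n)=O(\tau(n))$.
\end{enumerate}
\end{corollary}

\begin{theorem}[Intermediate complexities]\label{thm:dense}
For every rational $\alpha\in(0,1]$ there is a solvable weighted \lcl $\Pi_\alpha$, whose degree bound depends on $\alpha$, with the following properties.
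\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item On forests, an optimal solution can be computed deterministically in $O(\log^\alpha n)$ low-space \mpc rounds with $O(n)$ global memory.
\item Under Conjecture~\ref{conj}, even the optimal value needs $\Omega(\log^\alpha n)$ rounds on forests, also for randomized algorithms with $\poly(n)$ global memory.
\item In the \local model with $n$ known, finding an optimal solution on trees has deterministic and randomized complexity $2^{\Theta(\log^\alpha n)}$.
\end{enumerate}
There is also a problem $\Pi_0$ for which (a) and (b) hold with $\log\log n$ in place of $\log^\alpha n$.
\end{theorem}

The classification concerns optimal values. Finding an optimal solution can be harder, as rooting shows. We do not know whether Theorem~\ref{thm:upper}(a) can be made deterministic, or whether any complexity is both $\omega(\log\log n)$ and $\log^{o(1)}n$.

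\subsection{Challenges and Techniques}

\paragraph{Two Distant Cuts.}
The optimum is a sum of marginal costs, each of which depends on a ball of radius $\rho(n)$. These balls can have quadratic total size, so we cannot afford to collect them. Instead, we find two edge sets that are far from each other and that each cut the forest into shallow pieces. Inclusion and exclusion then gives the \emph{exact} optimum from three calls to the $O(\log D)$ solver.

In a rooted tree, the two cuts could be chosen by depth. Rooting is too slow here, so we replace depth by a random height function that is steep somewhere on every long path. It is built from the exponential shifts of Miller, Peng and Xu~\cite{MPX13}.

\paragraph{Optima That Are Expensive to Raise.}
In $\Pi_\alpha$, every root has to select a connected set of nodes below it, and pays for its size. The range is then about the largest cost that an $n$-node tree can force on its root. We want this cost to be $2^{\Theta(\log^\alpha n)}$.

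We first design a system of registers, with only minima and increments, whose output can reach $\Theta(h^\alpha)$ in $h$ steps and no more. One way of combining two such systems, applied along Euclid's algorithm, gives every rational $\alpha$. We then unfold the system into a tree, so that a step multiplies the size and an increment doubles the cost. The difficulty is that the input need not be balanced, and its branches may spell different programs. We give every node more children than there are registers. Then a single small child bounds all registers at once.

\subsection{Further Related Work}

Balliu et al.~\cite{BBF22} turn every \local algorithm for an \lcl on trees into an exponentially faster \mpc algorithm on forests with linear memory. Their proof treats the known complexity classes one by one. It does not apply to optimization, because optimality is not locally checkable. The gap of Chang and Pettie~\cite{CP19} is robust in other respects: it persists in the quantum version of \local~\cite{DL26}. On general bounded-degree graphs, \lcls of \local complexity $2^{\Theta(\log^\alpha n)}$ were constructed in~\cite{BHK18}, also from simple register programs. That construction relies on grids.

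Our register systems are min-plus (distance) automata, written as programs. Simon~\cite{Sim90} gave such automata with growth $h^{1/k}$ for integers $k$. Rational exponents are known for a dual question about max-plus automata~\cite{CDZ14}. We prove what we need directly.

\paragraph{Lower Bounds.}
Conditional $\Omega(\log D)$ bounds for connectivity appear in~\cite{BDE19,CC22,BLM23}, and $\Omega(\log n)$ bounds for logspace-hard problems in~\cite{NS22}. Ghaffari, Kuhn and Uitto~\cite{GKU19} lift \local lower bounds to component-stable algorithms; see also~\cite{CDP21}. As noted in~\cite{BBF22}, that method stops at $\Omega(\log\log n)$. Our reduction borrows its idea of laying a sensitive instance along the paths of a connectivity instance, and it shortens cycles repeatedly as in the $\Omega(\log D)$ bounds.

\section{Overview, Roadmap and Notation}

\paragraph{Section~\ref{sec:upper}:} We prove two structural facts about the range, and then Theorem~\ref{thm:upper}.

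\paragraph{Section~\ref{sec:dense}:} We construct the problems $\Pi_\alpha$, determine their range, and prove Theorem~\ref{thm:dense}.

\paragraph{Section~\ref{sec:hard}:} We prove Theorem~\ref{thm:lower} and Corollary~\ref{cor:class}. This section does not depend on Section~\ref{sec:dense}.

\subsection{Definitions and Notation}

A \emph{half-edge} is a node together with an incident edge. Deleting an edge removes its two half-edges and keeps its endpoints. The distance between two edges, or between a node and an edge, is measured between the nearest endpoints. Runtimes are worst-case over inputs with at most $n$ nodes. Logarithms are binary. We add costs to the node-edge formalism used in~\cite{BLM23}.

\begin{definition}[Weighted \lcl]\label{def:wlcl}
A weighted \lcl consists of a degree bound $\Delta$, finite input and output alphabets, and a node and an edge cost function with values in $\mathbb Z\cup\{\infty\}$. An instance is a forest of maximum degree at most $\Delta$ with an arbitrary input label on every half-edge. A solution puts an output label on every half-edge. The cost of a node or an edge is a function of the multiset of (input, output) pairs on its half-edges. The cost of the solution is the sum over all nodes and edges.
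\end{definition}

\begin{example}
Let every node either pick an incident edge or pay $1$, and forbid an edge to be picked twice. The optimal solutions are the rootings and $\opt(F)=|V|-|E|$, so no two edges interact. For maximum matching, the first and last edge of a long path interact, so $\rho(n)=\Theta(n)$.
\end{example}

We use the following known results.

\begin{lemma}[\cite{BLM23,GLM23}]\label{lem:solver}
Let $F$ be an $n$-node forest whose components have diameter at most $D$. Without knowing $D$, one can root $F$, and compute an optimal solution of a fixed weighted \lcl on $F$ together with its cost, in $O(\log D)$ deterministic low-space \mpc rounds with $O(n)$ global memory.
\end{lemma}

Rooting is Theorem~1.2 of~\cite{BLM23}. The second part is the solver of their Section~6, with each constant-size table storing minimum costs in place of feasibility. This weighted form is developed in~\cite{GLM23}.

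\begin{conjecture}[\vs]\label{conj}
Consider a low-space \mpc algorithm with polynomial global memory that distinguishes, with high probability, one undirected cycle on $m$ nodes from two cycles on $m/2$ nodes each. Then there is a $c>0$ such that it takes at least $c\log m$ rounds for all sufficiently large even $m$.
\end{conjecture}

\section{Computing the Optimum}\label{sec:upper}

Fix a solvable weighted \lcl with range $\rho$. The number $\rho(n)$ depends only on the problem and on $n$, so we assume that all machines know it. The algorithms also work with any upper bound in its place.

\subsection{Structural Results}

\begin{lemma}[Distant cuts]\label{lem:cuts}
Let $F$ be a forest with at most $n$ nodes. Let $M$ and $M'$ be edge sets such that every edge of $M$ is at distance more than $\rho(n)$ from every edge of $M'$. Then
\[
\opt(F)=\opt(F-M)+\opt(F-M')-\opt(F-M-M').
\]
\end{lemma}

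\begin{proof}
Write $M=\{e_1,e_2,\dots\}$ and $M'=\{e'_1,e'_2,\dots\}$. Let $F_{i,j}$ be $F$ without the first $i$ edges of $M$ and the first $j$ edges of $M'$. Telescoping in both indices gives
\[
\opt(F)-\opt(F-M)-\opt(F-M')+\opt(F-M-M')=\sum_{i,j\ge1}I_{F_{i-1,j-1}}(e_i,e'_j).
\]
Deleting edges does not decrease distances, so every term on the right is zero.
\end{proof}

\begin{lemma}[Gap]\label{lem:gap}
If $\rho$ is unbounded, then there is a $c>0$ such that $\rho(n)\ge c\log n$ for infinitely many $n$.
\end{lemma}

\begin{proof}
Fix $r$. Let $T$ be a smallest tree with two interacting edges $e,e'$ at distance more than $r$, and let $n>r$ be its number of nodes. Consider any third edge $e''$. Both components of $T-e''$ are smaller than $T$, so $I_{T-e''}(e,e')=0$. Expanding the definitions shows that
\[
I_T(e,e'')-I_{T-e'}(e,e'')=I_T(e,e')-I_{T-e''}(e,e')\ne0 .
\]
Hence $e$ and $e''$ interact in $T$ or in $T-e'$. Thus all edges of $T$ are within distance $\rho(n)$ of $e$, and $n\le2\Delta^{\rho(n)+2}$. Since $r$ was arbitrary, this holds for infinitely many $n$.
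\end{proof}

\subsection{The Algorithm}

A \emph{height function} is a map $\varphi\colon V\to\mathbb Z$ whose values at adjacent nodes differ by at most $1$. An edge has \emph{level} $i$ if its endpoints have heights $i$ and $i+1$. We prove the next lemma in Section~\ref{ssec:heights}.

\begin{lemma}[\textsf{ComputeHeights}]\label{lem:heights}
Let $F$ be an $n$-node forest and let $s=O(n)$ be a positive integer. With high probability, one can compute in $O(\log s+\log\log n)$ rounds and with $O(n)$ global memory a height function with the following property: every path on which all heights differ by less than $2s$ has length at most $s\cdot\poly(\log n)$.
\end{lemma}

\falgo{$\textsf{OptSolver}(F)$}{
\item Set $s\leftarrow\rho(n)+2$ and $\varphi\leftarrow\textsf{ComputeHeights}(F,s)$.
\item Let $M$ be the set of edges whose level is $0$ modulo $2s$. Let $M'$ be the set of edges whose level is $s$ modulo $2s$.
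\item Apply Lemma~\ref{lem:solver} to $F-M$, $F-M'$ and $F-M-M'$.
\item Return $\opt(F-M)+\opt(F-M')-\opt(F-M-M')$.
}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
(a) The heights of an endpoint of an edge in $M$ and an endpoint of an edge in $M'$ differ by at least $s-1>\rho(n)$. Their distance is at least as large, so the output is correct by Lemma~\ref{lem:cuts}. Within a component of any of the three forests, all heights differ by less than $2s$. By Lemma~\ref{lem:heights}, these components have diameter at most $s\cdot\poly(\log n)$. Hence Step~3 takes $O(\log s+\log\log n)$ rounds and linear memory.

(b) Order the edges by identifiers. Let $F_e$ be the spanning subforest that consists of $e$ and all earlier edges. If $c_0$ is the cost of an isolated node, then
\[
\opt(F)=c_0n+\sum_e\bigl(\opt(F_e)-\opt(F_e-e)\bigr).
\]
Let $G_e$ consist of those edges of $F_e$ whose distance from $e$ in $F$ is at most $\rho(n)$, with their endpoints. Apply Lemma~\ref{lem:cuts} to $F_e$, with $M=\{e\}$ and with $M'$ the edges outside $G_e$. It shows that the term of $e$ equals $\opt(G_e)-\opt(G_e-e)$.

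We find all distances up to $\rho(n)$ by squaring the distance matrix $O(\log\rho(n))$ times. Then we apply Lemma~\ref{lem:solver} to the disjoint union of all $G_e$, and to that of all $G_e-e$. Their components have diameter at most $2\rho(n)+3$.

(c) If $\rho$ is bounded, every $G_e$ has constant size and can be collected in $O(1)$ rounds.
\end{proof}

\subsection{Computing a Height Function}\label{ssec:heights}

We start with the preprocessing of~\cite[Section~5.2]{BLM23}, keeping track of edge lengths. One iteration takes $O(1)$ rounds and has two steps. First, it removes an independent set containing at least $1/8$ of the degree-$2$ nodes, and merges the two edges of each removed node. Second, it removes all leaves, except that one of any two adjacent leaves stays. At least half of the non-isolated nodes of a forest have degree at most $2$. So each iteration reduces the number of non-isolated nodes by a constant factor.

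After $O(\log\log n)$ iterations we have a forest $F'$ on a node set $U\subseteq V$ with at most $n/\log n$ non-isolated nodes. Distances between nodes of $U$ are preserved. The largest edge length at most doubles per iteration, so every node of $F$ is within distance $d=\poly(\log n)$ of $U$.

Give every $u\in U$ an independent exponential random variable $X_u$ with mean $8s$. With high probability, all $X_u$ are at most some integer $R=O(s\log n)$. Define
\[
\varphi(v)=\max_{u\in U}\bigl(\lfloor X_u\rfloor-\dist(u,v)\bigr).
\]
This is a height function.

\begin{lemma}\label{lem:steep}
With high probability, every path on which all values of $\varphi$ differ by less than $2s$ has length $O((R+d)\log n)$.
\end{lemma}

\begin{proof}
Let $R'=R+d+4s$. The \emph{score} of $u\in U$ at $v$ is $X_u-\dist(u,v)$. Call $v$ \emph{decided} if, among the nodes of $U$ within distance $R'$ of $v$, the best score at $v$ exceeds all others by at least $4s$. Condition on which of these nodes is best and on the variables of the others. By memorylessness, $v$ is decided with probability at least $e^{-1/2}>1/2$. For nodes at pairwise distance more than $2R'$, these events are independent.

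There are at most $n^2$ paths. Hence, for a large constant $C$ and with high probability, every path of length at least $CR'\log n$ contains a decided node $v$ at distance at least $2s$ from both ends. Assume this, and assume that all $X_u\le R$.

Let $u$ have the best score at such a node $v$. This score is at least $-d$, while nodes farther than $R'$ from $v$ score less than $-d-4s$. So $u$ leads all of $U$ by at least $4s$. A score changes by at most $1$ per edge, so $\varphi(w)=\lfloor X_u\rfloor-\dist(u,w)$ for every $w$ within distance $2s$ of $v$. Since $F$ is a forest, in one of the two directions along the path every step from $v$ leads away from $u$. In that direction $\varphi$ drops by $2s$.
\end{proof}

\falgo{$\textsf{ComputeHeights}(F,s)$}{
\item Compute $F'$ and sample the values $\lfloor X_u\rfloor$. Isolated nodes $u$ of $F'$ set $\varphi(u)=\lfloor X_u\rfloor$.
\item Make $\Theta(\log n)$ copies of the rest of $F'$. In every copy, delete each edge independently with probability $1/(2R)$. Root all copies by Lemma~\ref{lem:solver}.
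\item In every copy, each node $v$ computes the maximum of $\lfloor X_u\rfloor-\dist(u,v)$ over its component. Let $\varphi(v)$ be the best value over all copies.
\item Undo the preprocessing. A restored node $v$ takes the maximum of $\varphi(w)-\dist(w,v)$ over the one or two neighbors $w$ that it had when it was removed.
}

\begin{proof}[Proof of Lemma~\ref{lem:heights}]
By Lemma~\ref{lem:steep}, it suffices to show that the algorithm computes $\varphi$ within the stated bounds.

For $v\in U$ we have $\varphi(v)\ge0$, so the maximum is attained by a node within distance $R$. A path of $F'$ with at most $R$ edges survives in a given copy with probability at least $1/2$. With high probability, every such path survives in some copy, and then Step~3 is correct. Step~4 is correct because every path from $v$ to $U$ passes through one of the neighbors $w$.

The copies have total size $O(n)$. With high probability, no path with $C'R\log n$ edges survives in any copy, for a large constant $C'$. So rooting takes $O(\log R+\log\log n)$ rounds. Step~3 takes the same time by pointer jumping (Appendix~\ref{app}), and Steps~1 and~4 take $O(\log\log n)$ rounds.
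\end{proof}

\section{Problems of Intermediate Complexity}\label{sec:dense}

\subsection{Meters}

\begin{definition}[Meter]
A \emph{meter} has finitely many registers, all initially $0$, one of which is the \emph{output} $o$. It has finitely many \emph{instructions}. An instruction simultaneously replaces each register by the minimum of a nonempty set of \emph{terms} $y+c$, where $y$ is a register and $c\in\{0,1\}$. Every meter has the instruction \idle, which replaces each register $x$ by $x+0$.
\end{definition}

When describing an instruction, we omit the registers that it leaves alone. For a sequence $w$ of instructions, $x(w)$ is the value of register $x$ after executing $w$. Let $g(h)$ be the maximum of $o(w)$ over all sequences of length $h$. This function is nondecreasing, and $g(h)\le h$. The meter has \emph{exponent} $\alpha$ if $g(h)=\Theta(h^\alpha)$.

The instruction $o\leftarrow o+1$ gives a meter of exponent $1$. The instruction $o\leftarrow y+1$, where $y$ never changes, gives a meter of exponent $0$.

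\begin{lemma}\label{lem:combine}
Let $A$ and $B$ be meters of exponents $\alpha\le\beta$, where $\beta>0$. Then there is a meter of exponent $\beta/(1+\beta-\alpha)$.
\end{lemma}

\begin{proof}
The new meter has the registers and instructions of $A$ and of $B$, an output register $z$, and a register that stays $0$. It has one more instruction, \commit. This sets $z$ and all registers of $A$ to $\min\{o_A,o_B\}$, and sets all registers of $B$ to $0$.

Split a run into \emph{phases}, each ending with a \commit. At the start of a phase, all registers of $A$ equal $z$. Adding a constant to all registers of $A$ commutes with its instructions. So a phase replaces $z$ by $\min\{z+a,b\}$, where $a$ and $b$ are the outputs of fresh runs of $A$ and $B$ on their instructions in this phase. We show that reaching output at least $t$ takes $\Theta(t^{1+(1-\alpha)/\beta})$ instructions, which proves the lemma.

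A phase of $O(t^{1/\beta})$ instructions can achieve $b\ge t$ and $a=\Omega(t^{\alpha/\beta})$. Since $\alpha\le\beta$, it follows that $O(t^{1-\alpha/\beta})$ such phases bring $z$ to at least $t$. This gives the upper bound.

Conversely, take a run that ends with $z\ge t$. Consider the phases that end after the last moment at which $z\le t/2$, and let $h_1,h_2,\dots$ be their lengths. Each of them has $b>t/2$, so $h_i=\Omega(t^{1/\beta})$. As $\alpha\le1$, the $i$th of them increases $z$ by at most
\[
a=O(h_i^\alpha)=O\bigl(h_i\cdot t^{(\alpha-1)/\beta}\bigr).
\]
Together they increase $z$ by at least $t/2$. Hence $\sum_ih_i=\Omega(t^{1+(1-\alpha)/\beta})$.
\end{proof}

\begin{lemma}\label{lem:meters}
Every rational number in $[0,1]$ is the exponent of a meter.
\end{lemma}

\begin{proof}
We have seen the exponents $0$ and $1$. For $p/q$ with $0<p<q$, use induction on $q$. If $2p\le q$, apply Lemma~\ref{lem:combine} with $\alpha=0$ and $\beta=p/(q-p)$. Otherwise, apply it with $\alpha=(2p-q)/p$ and $\beta=1$. In both cases $\beta/(1+\beta-\alpha)=p/q$.
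\end{proof}

\subsection{From Meters to Weighted \lcls}

Fix a meter, and let $K$ be its number of registers plus $2$. We define a weighted \lcl with degree bound $K+1$. The input labels are \up and the instructions. The output labels are \off and the registers.

A node is a \emph{gate} of type $a$ if exactly $K$ of its half-edges have the instruction $a$ as input and its remaining half-edge, if there is one, has input \up. The $K$ half-edges are its \emph{slots}. A gate without an \up half-edge is a \emph{root}. The \emph{request} of a root is $o$, and the request of any other gate is the output on its \up half-edge. The rules are as follows, and violating one costs $\infty$.
\begin{itemize}[itemsep=1pt]
\item If exactly one half of an edge has input \up, both halves have the same output. If both have input \up, both output \off. Edges cost $0$.
\item A node that is not a gate is unconstrained and costs $0$.
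\item A gate with request \off outputs \off on all slots and costs $0$.
\item A gate of type $a$ whose request is a register $x$ is \emph{active} and costs $1$. It picks one of the terms $y+c$ that $a$ lists for $x$. It outputs $y$ on exactly $c+1$ slots and \off on the others.
\end{itemize}

A slot holds a \emph{child} if the other half of its edge is the \up half-edge of a gate. Otherwise it is \emph{empty}. Every gate has at most one parent, so the gates form disjoint rooted trees.

For a gate $v$, let $f_x(v)$ be the least number of active gates in the subtree of $v$ when $v$ has request $x$. For a slot $u$, let $f_x(u)$ be the value of its child, or $0$ if it is empty. If $v$ has type $a$, then
\begin{equation}\label{eq:rec}
f_x(v)=1+\min_{y+c}\ \min_{|S|=c+1}\ \sum_{u\in S}f_y(u),
\end{equation}
where $y+c$ ranges over the terms that $a$ lists for $x$, and $S$ ranges over sets of slots of $v$.

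The problem is solvable. Serve the request of every root from the top down, let nodes that are not gates copy the outputs that they receive on \up half-edges, and output \off everywhere else. This also shows that
\begin{equation}\label{eq:roots}
\opt(F)=\sum_{v\text{ root}}f_o(v).
\end{equation}

\begin{lemma}\label{lem:word}
Consider a gate or slot whose subtree contains $m$ gates. There is a sequence $w$ of at most $\log(m+1)$ instructions such that its values satisfy $f_x\le|w|\cdot2^{x(w)}$ for all registers $x$.
\end{lemma}

\begin{proof}
We use induction on $m$. For an empty slot, take the empty sequence. Now let $v$ be a gate of type $a$. For every register $y$, mark one slot of $v$ that minimizes $f_y$. At least two slots are unmarked. One of these, $u$, has at most $(m-1)/2$ gates in its subtree. Let $w$ be its sequence, so that $|w|+1\le\log(m+1)$.

For every $y$, the slot marked for $y$ is different from $u$ and has value at most $f_y(u)$. So the inner minimum in~\eqref{eq:rec} is at most $2^cf_y(u)$, both for $c=0$ and for $c=1$. Therefore
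\[
f_x(v)\le1+\min_{y+c}\,|w|\cdot2^{y(w)+c}=1+|w|\cdot2^{x(wa)}\le|wa|\cdot2^{x(wa)}.\qedhere
\]
\end{proof}

Let $h_n=\lceil\log(n+1)\rceil$ and $P=P(n)=h_n\cdot2^{g(h_n)}$. By Lemma~\ref{lem:word}, every root $v$ of a forest with at most $n$ nodes has $f_o(v)\le P$. Consider a way of serving $v$ at cost at most $P$. Its active gates form a connected set containing $v$, so they have depth less than $P$. Whether their slots are empty is determined by the nodes within distance $P$ of $v$. We obtain the following.

\begin{lemma}\label{lem:trunc}
In forests with at most $n$ nodes, the optimal ways of serving a root $v$ depend only on the labeled half-edges of the nodes within distance $P$ of $v$. They activate only gates of depth less than $P$.
\end{lemma}

\begin{lemma}\label{lem:range}
The range satisfies $\rho(n)\le2P(n)$. Moreover, for all $h\ge2$,
\[
\rho\bigl((2K)^{h+3}\bigr)\ge\max\{2^{g(h)},h\}-1 .
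\]
\end{lemma}

\begin{proof}
Let $e,e'$ be at distance more than $2P$. Every node $v$ is farther than $P$ from one of them. By Lemma~\ref{lem:trunc}, deleting that edge does not change the contribution of $v$ to~\eqref{eq:roots}, whether or not the other edge is present. So $v$ contributes $0$ to $I_F(e,e')$, and $\rho(n)\le2P$.

For the lower bound, define trees $Z_w$ as follows. For the empty sequence, take an \idle gate whose slots lead to $K$ leaves. The tree $Z_{wa}$ is a gate of type $a$ whose children are $K$ copies of $Z_w$. By~\eqref{eq:rec} and induction, the top gate of $Z_w$ has $f_x\ge\max\{2^{x(w)},|w|\}$ for all $x$. Choose $w$ of length $h$ with $o(w)=g(h)$, and let $\ell=\max\{2^{g(h)},h\}$.

Let $T$ consist of a path $v_1,\dots,v_\ell$ of \idle gates, where $v_1$ is a root. For $i<\ell$, the children of $v_i$ are $v_{i+1}$ and $K-1$ copies of $Z_w$. The slots of $v_\ell$ lead to leaves. Since $\ell\le2^h$, the tree $T$ has at most $\ell K^{h+3}\le(2K)^{h+3}$ nodes.

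An \idle gate passes its request to exactly one slot. Following the path costs $\ell$, and entering a copy of $Z_w$ costs more. So $\opt(T)=\ell$. Let $e$ join $v_1$ to a copy of $Z_w$, and let $e'$ join $v_\ell$ to a leaf. In $T-e'$ the node $v_\ell$ is no longer a gate, so $\opt(T-e')=\ell-1$. In $T-e$ and in $T-e-e'$ the node $v_1$ is no longer a gate, and the only root is the top of the detached copy. These two forests thus have the same optimum. Hence $I_T(e,e')=1$, and the two edges are at distance $\ell-1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dense}}

Let $\Pi_\alpha$ be the problem obtained from a meter of exponent $\alpha$ (Lemma~\ref{lem:meters}). By Lemma~\ref{lem:range}, both $\log P(n)$ and $\log\rho(n)$ are $\Theta(\log^\alpha n+\log\log n)$. This is $\Theta(\log^\alpha n)$ for $\alpha>0$, and $\Theta(\log\log n)$ for $\alpha=0$.

\begin{proof}[Proof of (a)]
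Every gate finds its parent in $O(1)$ rounds. By $O(\log P)$ steps of pointer jumping, it learns whether it has depth at most $P$ below a root. Keep the gates that do, and attach a private leaf to each of their slots that does not hold a kept child. The resulting forest has $O(n)$ nodes, and its components have diameter at most $2P+2$.

Solve it optimally by Lemma~\ref{lem:solver}. The ways of serving a root at cost at most $P$ are the same in this forest as in the input, and the optimal ones are among them. Complete the solution as described before~\eqref{eq:roots}. In total this takes $O(\log P)$ rounds and linear memory.
\end{proof}

\begin{proof}[Proof of (b)]
Apply Theorem~\ref{thm:lower}. Replacing $n$ by $n^\varepsilon$ changes $\log^\alpha n$ and $\log\log n$ only by a constant factor.
\end{proof}

\begin{proof}[Proof of (c)]
By Lemma~\ref{lem:trunc}, $O(P)$ rounds suffice. Each node simulates the roots near it, breaking ties by identifiers.

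For the lower bound, take the tree $T$ of Lemma~\ref{lem:range} with $h=\Theta(\log n)$. In every optimal solution, $v_\ell$ has request $o$. Let $T'$ be obtained by changing the input on the half-edge of $e$ at $v_1$ to \up. Then $T'$ has no root and $\opt(T')=0$, so $v_\ell$ has request \off in every optimal solution. For $\ell-2$ rounds, $v_\ell$ has the same view in $T$ and $T'$. An algorithm with this runtime therefore fails on one of the two trees with probability at least $1/2$. Finally, $\ell=2^{\Omega(\log^\alpha n)}$.
\end{proof}

\section{Conditional Hardness Results}\label{sec:hard}

Fix a solvable weighted \lcl with range $\rho$. Let $\mathcal A$ be an algorithm that computes $\opt$ in $t(n)\ge1$ rounds with $O(n^\delta)$ local and polynomial global memory. Choose $\eta\in(0,1)$ with $\delta(1+\eta)<1$. We first use $\mathcal A$ to compose many permutations at once.

\begin{lemma}\label{lem:compose}
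Let $L=\rho(\lfloor m^\eta\rfloor)$. With high probability, the composition of $L$ given permutations of $\{1,\dots,2m\}$ can be computed in $O(t(2m^{1+\eta}))$ rounds, with $m^{1-\Omega(1)}$ local and $\poly(m)$ global memory.
\end{lemma}

\begin{proof}
For $L=2$, one sorting step suffices. Otherwise, there is a tree $T$ with at most $m^\eta$ nodes and two interacting edges $e,e'$ at distance exactly $L$. It depends only on $m$ and fits on one machine. Deleting the $L$ edges of the path between $e$ and $e'$ splits $T$ into pieces $T_0,\dots,T_L$, with $e$ in $T_0$ and $e'$ in $T_L$.

Let $\pi_1,\dots,\pi_L$ be the permutations. Make $2m$ copies of every piece. For all $i$ and $x$, join copy $x$ of $T_{i-1}$ to copy $\pi_i(x)$ of $T_i$, in the way that $T_{i-1}$ and $T_i$ are joined in $T$. The result is a forest with $2m$ components, each isomorphic to $T$.

Given indices $a$ and $b$, delete $e$ from copy $a$ of $T_0$ and delete $e'$ from copy $b$ of $T_L$. These two edges lie in the same component if and only if $\pi_L\circ\dots\circ\pi_1$ maps $a$ to $b$. In that case the optimum is
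\[
(2m-1)\opt(T)+\opt(T-e-e'),
\]
and otherwise it is
\[
(2m-2)\opt(T)+\opt(T-e)+\opt(T-e').
\]
The two numbers differ by $I_T(e,e')\ne0$, so $\mathcal A$ tells the cases apart.

We test all pairs $(a,b)$ in parallel, each by a majority of $O(\log m)$ independent runs. Every instance has at most $2m^{1+\eta}$ nodes, so $\mathcal A$ uses $O(m^{\delta(1+\eta)})$ local memory.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Consider an instance of the \vs problem on $m$ nodes, and replace every edge by two opposite arcs. Let $\pi$ map the arc $(u,v)$ to the arc $(v,w)$, where $w$ is the other neighbor of $v$. This is a permutation of the $2m$ arcs. The instance consists of two cycles if and only if $\pi^{m/2}$ is the identity.

Write $m/2$ in base $L$ and compute $\pi^{m/2}$ by Horner's rule. Each digit $j$ requires an update $\sigma\leftarrow\sigma^L\circ\pi^j$. This takes $O(1)$ applications of Lemma~\ref{lem:compose}, padded with identity permutations. So we solve the \vs problem with high probability in
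\[
O\bigl(t(2m^{1+\eta})\cdot\log m/\log L\bigr)
\]
rounds. By Conjecture~\ref{conj}, $t(2m^{1+\eta})=\Omega(\log\rho(\lfloor m^\eta\rfloor))$ for all large even $m$.

Given a large $n$, take the largest even $m$ with $2m^{1+\eta}\le n$. Then $\lfloor m^\eta\rfloor\ge n^{\eta/3}$. Since $t$ and $\rho$ are nondecreasing, the theorem holds with $\varepsilon=\eta/3$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:class}]
The upper bounds are parts (c) and (a) of Theorem~\ref{thm:upper}. By Theorem~\ref{thm:lower}, an algorithm with runtime $t$ implies $\log\rho(n)=O(t(\lceil n^{1/\varepsilon}\rceil))$. If $t=o(\log\log n)$, then $\rho(n)=\log^{o(1)}n$, so $\rho$ is bounded by Lemma~\ref{lem:gap}. If $t=O(\tau)$ with $\tau$ as in (ii), then $\log\rho(n)=O(\tau(n))$.
\end{proof}

\appendix

\section{\mpc Implementation Details}\label{app}

Sorting, prefix sums and broadcasting take $O(1)$ deterministic rounds with linear global memory~\cite{GSZ11}. With them, any number of nodes can read from one node, or send it values of which only the maximum is kept. They also let us create polynomially many copies of an input in $O(1)$ rounds, given memory for the copies. When we apply Lemma~\ref{lem:solver} to a forest of size $\poly(n)$, we use a correspondingly smaller constant $\delta$.

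It remains to implement Step~3 of \textsf{ComputeHeights}. Every node $v$ of a rooted copy holds a value, initially $\lfloor X_v\rfloor$. We make two passes of pointer jumping. In iteration $j=0,1,\dots$ of a pass, each node stores only its $2^j$th ancestor, if it has one, and the distance to it.

In the first pass, each node offers its value minus this distance to the ancestor, which keeps the maximum of its own value and the offers. After iteration $j$, node $v$ holds the maximum of $\lfloor X_u\rfloor-\dist(u,v)$ over all descendants $u$ fewer than $2^{j+1}$ edges below it. In the second pass, offers travel in the same way from the ancestor to the node. Every path in a rooted tree first ascends and then descends, so each node ends with the maximum over its component. The number of iterations is logarithmic in the depth, and each node uses $O(1)$ words.

\end{document}
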